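\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{caution}{Caution}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\top}}
\newcommand{\hT}{\hat\Theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Nor}{\mathcal N}

\begin{document}
\title{Asymptotic Distribution of the Markowitz Portfolio\\ with Proportionally Many Assets and No Model for Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limiting law of the sample Markowitz portfolio, its squared Sharpe ratio and the sample precision matrix is found when the number of assets may be any fixed fraction, below one, of the sample size. Fourth moments and a nondegeneracy condition are assumed. The dependence among assets is otherwise arbitrary, and quadratic forms in the returns need not concentrate. The law is normal, with explicit mean and variance. Up to a known scale, its center is the Markowitz portfolio of a market in which turbulent periods are underweighted. A further shift, as large as the standard error, comes from the skewness of inner products between observations. Closed-form consistent estimators of the shift and the variance are given. Pav's theorem for a fixed number of assets is a special case, as is the central limit theorem of D\"ornemann and Dette for independent coordinates. Examples show that neither the reweighting nor the shift can be dropped.
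\end{abstract}

\section{Introduction}

Let the returns of $p$ assets have mean $\mu$ and covariance $\Sigma$. The Markowitz portfolio and its squared Sharpe ratio are
\[
\nu_*=\Sigma^{-1}\mu,\qquad \zeta_*^2=\mu\T\Sigma^{-1}\mu .
\]
Both can be read off the inverse of the second moment matrix $\Theta$ of the returns augmented by a constant. Pav used this to prove that their sample versions, together with the sample precision matrix, are asymptotically normal with an estimable covariance. \cite[Theorem 2.5]{pav} That theorem asks only for four moments. It holds $p$ fixed as the sample size $n$ grows, whereas in practice $p/n$ is seldom small.

The limit laws known for $p$ proportional to $n$ rest on a model for the returns. The Gaussian case is well understood. \cite{bdpt,klw} For independent coordinates there are central limit theorems for bilinear forms of the resolvent, for Hotelling's statistic, and for diagonal entries of the sample precision matrix. \cite{bmp,pz,dd} Yin and Zhou treat bilinear forms under elliptical laws. \cite{yz} El Karoui showed that elliptical returns can already change the first-order behavior of the portfolio. \cite{ek}

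Without a model, the results we know of in this regime bound the error without giving its law. El Karoui and K\"osters prove concentration of quadratic forms in a regularized inverse, using moments of linear forms only. \cite{ekk} Fan, Ma, Paquette and Wang, and Ma and Misiakiewicz, prove anisotropic local laws when quadratic forms in the data concentrate. \cite{fmpw,mm} A separate line of work changes the estimator. Chang and Kuchibhotla construct a bias-corrected estimator that is asymptotically normal under four moments when $p\log^2(en)=o(n)$. \cite{ck}

This paper keeps Pav's estimator and his number of moments, and lets $p/n$ tend to any limit below one. Theorem~\ref{thm:main} gives the normal limit, identifies its mean to within $o(n^{-1/2})$, computes its variance, and supplies a studentized form. As in Pav's theorem, the observations are i.i.d.\ and no rate of convergence is claimed.

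Several ingredients have precedents. The fixed point equation for the center was used by Niu, Liao, Ling and Mahoney to describe the mean of the inverse under row sampling, with $n$ at least of order $p\log p$. \cite{nllm} Third-moment shifts are known for Wigner matrices. \cite{ky} The martingale argument with a partly resampled resolvent follows Bai and Silverstein. \cite{bs} Entrywise squares of the hat matrix are used to estimate variances in regression with many covariates, where the jackknife is known to be too large. \cite{cjn,ekp} To our knowledge the shift, the variance formula and their estimators are new for general return distributions.

\section{The augmented second moment of many assets}

Let $r$ be the vector of returns. Put $x=(1,r\T)\T$, $d=p+1$ and $\gamma=d/n$. The law $P$ of $x$, and $d$, may change with $n$. Assume that $\Theta=\E xx\T$ is invertible. As in \cite{pav},
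\begin{equation}\label{eq:block}
\Theta^{-1}=\begin{bmatrix}1+\zeta_*^2&-\nu_*\T\\-\nu_*&\Sigma^{-1}\end{bmatrix}.
\end{equation}
For i.i.d.\ observations $x_1,\dots,x_n$, the inverse of $\hT=n^{-1}\sum_i x_ix_i\T$ contains $\hat\zeta_*^2$, $\hat\nu_*$ and $\hat\Sigma^{-1}$ in the same places.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of singular values. The $L^2$ norm is $\|\cdot\|_2$, and $\ip{\cdot}{\cdot}$ is the inner product of $L^2(P)$. The vector $y$ is an independent copy of $x$. The notation $Z_n\approx\Nor(m_n,\sigma_n^2)$ means that the bounded Lipschitz distance between the two laws tends to zero.

\subsection{Conditions on the returns}

\begin{itemize}
\item[(C1)] The variables $(u\T x)^4$, over all $n$ and all $u$ with $u\T\Theta u=1$, are uniformly integrable. Let $\kappa$ bound their means.
\item[(C2)] For some fixed $\delta\in(0,1)$, the matrix $\Theta^{-1}n^{-1}\sum_{i\le(1-\delta)n}x_ix_i\T$ has $o_P(n)$ eigenvalues below $\delta$.
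\end{itemize}

For a fixed law, (C1) says exactly that fourth moments exist, and (C2) is automatic. Bounded fourth moments would not suffice for a law that changes with $n$: a scalar $x$ with $x^2=\sqrt n$ on an event of probability $1/n$, and constant elsewhere, gives a Poisson limit. Condition (C2) is weaker than asking that the standardized inverse, computed from slightly fewer observations, stay bounded with probability tending to one.

\begin{lemma}[Sufficient conditions]\label{lem:suff}
Assume (C1) and $\limsup\gamma<1$. Each of the following implies (C2).
\begin{enumerate}
\item[(i)] $\limsup\gamma<(32\kappa)^{-2}$.
\item[(ii)] The returns of all portfolios of unit variance have densities bounded by one constant.
\item[(iii)] $\sup_{\|B\|\le1}\Var(x\T\Theta^{-1/2}B\Theta^{-1/2}x)=o(n^2)$.
\end{enumerate}
\end{lemma}

This lemma and the next are proved in Appendix~\ref{app:A}.

\subsection{The weighted second moment}

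\begin{lemma}[Fixed point]\label{lem:Q}
Assume (C1) and (C2). There are constants $C,c>0$ such that, for large $n$, the equations
\begin{equation}\label{eq:Q}
Q^{-1}=\E\,[w(x)\,xx\T],\qquad w(x)=\frac1{1+x\T Qx/n}
\end{equation}
have exactly one positive definite solution $Q$, and $\Theta^{-1}\preceq Q\preceq C\Theta^{-1}$. Let
\[
\xi(x,y)=\frac{x\T Qy}{\sqrt n},\qquad k(x,y)=w(x)w(y)\,\xi(x,y)^2 .
\]
The integral operator $K$ on $L^2(P)$ with kernel $k$ satisfies $0\preceq K\preceq(1-c)I$, and its Hilbert--Schmidt norm is at most $C\gamma$.
\end{lemma}

\begin{definition}[Shift and variance]
Let $L=(I-K)^{-1}$, and let $\ell(x,y)$ be the kernel of $L-I$. For a symmetric matrix $A$ put $f_A(x)=w(x)\,x\T QAQx$, and define
\begin{align}
M&=Q\,\E\big[w(x)^2w(y)^2\,\xi(x,y)^3\,xy\T\big]\,Q,\label{eq:M}\\
\sigma^2(A)&=\Var\big((Lf_A)(x)\big)+2\E\big[\ell(x,y)\,w(x)w(y)\,(x\T QAQy)^2\big].\label{eq:sigma}
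\end{align}
\end{definition}

\begin{definition}[Sample shift and variance]\label{def:est}
Let $H_{ij}=x_i\T\hT^{-1}x_j/n$ and $\hat w_i=1-H_{ii}$. Put
\[
\rho_{ij}=\frac{H_{ij}\,\mathbf 1_{i\ne j}}{\sqrt{\hat w_i\hat w_j}},\qquad
G_{ij}=\frac{x_i\T\hT^{-1}A\hT^{-1}x_j}{\sqrt{\hat w_i\hat w_j}} .
\]
Let $N$ be the $n\times n$ matrix with entries $\rho_{ij}^2$. Let $\hat K=\psi(N)$, where $\psi(t)=t_+/(1+t_+)$ acts on the eigenvalues and $t_+=\max(t,0)$. Define
\[
\hat m(A)=\frac1{\sqrt n}\sum_{i,j}\rho_{ij}^3G_{ij},\qquad
\hat\sigma^2(A)=\frac1n\sum_iG_{ii}^2-\Big(\frac1n\sum_iG_{ii}\Big)^2-\frac2n\sum_{i,j}\hat K_{ij}G_{ij}^2 .
\]
\end{definition}

These are well defined with probability tending to one, by Lemma~\ref{lem:min}. The first two terms of $\hat\sigma^2$ form the jackknife variance, and the last term removes its excess.

All of these objects respect changes of coordinates. Under $x\mapsto Tx$ and $A\mapsto TAT\T$, each of $\hT^{-1}$, $Q$ and $M$ transforms as $X\mapsto T^{-\top}XT^{-1}$, while $\sigma^2$, $\hat m$ and $\hat\sigma^2$ do not change. All proofs may therefore take $\Theta=I$.

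\subsection{Asymptotic distribution of the inverse}

\begin{theorem}\label{thm:main}
Assume (C1) and (C2). Let $A=A_n$ be deterministic and symmetric, with $\|\Theta^{-1/2}A\Theta^{-1/2}\|_*$ bounded. Then $\tr(AM)$ and $\sigma^2(A)$ are bounded, and
\begin{equation}\label{eq:main}
\sqrt n\,\tr\big(A(\hT^{-1}-Q)\big)\approx\Nor\big(\tr(AM),\,\sigma^2(A)\big).
\end{equation}
Moreover, $\hat m(A)-\tr(AM)\to0$ and $\hat\sigma^2(A)-\sigma^2(A)\to0$ in probability. In particular, if $\liminf\sigma^2(A)>0$, then
\[
\frac{\sqrt n\,\tr\big(A(\hT^{-1}-Q)\big)-\hat m(A)}{\hat\sigma(A)}\rightsquigarrow\Nor(0,1).
\]
\end{theorem}

\begin{proof}
Take $\Theta=I$. By Lemma~\ref{lem:min}, $\hT^{-1}$ is within $O_P(1/n)$ of $R=(\hT+I/n)^{-1}$ in operator norm. Lemma~\ref{lem:clt} shows that $\sqrt n\tr(A(R-\E R))$ is asymptotically normal, with bounded variance. Lemma~\ref{lem:var} identifies the variance, Lemma~\ref{lem:mean} identifies $\E R$, and Lemma~\ref{lem:est} treats the estimators.
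\end{proof}

Since $\sigma^2$ is a quadratic form in $A$, the Cram\'er--Wold device gives the joint law of any fixed number of such functionals. The variance in Pav's theorem, in the present notation, is
\[
\sigma_0^2(A)=\Var(x\T\Theta^{-1}A\Theta^{-1}x).
\]
The following corollary contains that theorem and shows how far it extends.

\begin{corollary}\label{cor:small}
Assume (C1) and $p=o(n)$, and let $A$ be as in the theorem. Then
\[
\sqrt n\tr\big(A(\hT^{-1}-Q)\big)\approx\Nor\big(0,\sigma_0^2(A)\big).
\]
One may replace $Q$ by $\Theta^{-1}$ if and only if $\sqrt n\tr(A(Q-\Theta^{-1}))\to0$. This always holds when $p=o(\sqrt n)$.
\end{corollary}

\begin{proof}
Condition (C2) is trivial here. Take $\Theta=I$. Since $1-w\le C|x|^2/n$, we have $\|I-Q^{-1}\|\le C\gamma$, and $w\to1$ in probability. By (C1), $\|f_A-x\T Ax\|_2\to0$. Also $\|K\|\le C\gamma$, so \eqref{eq:S} below gives $\sigma^2-\sigma_0^2\to0$. Finally $\E\xi^4\le C\gamma^2$, so $\|M\|\le C\gamma^{3/2}$ by H\"older's inequality.
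\end{proof}

\subsection{The portfolio that is estimated}

Multiplying \eqref{eq:Q} by $Q$ and taking traces gives $\E w=1-\gamma$. Thus $w\,dP/(1-\gamma)$ is a probability law, which underweights periods with large $x\T Qx$. Let $\nu_w$ and $\zeta_w$ be its Markowitz portfolio and maximal Sharpe ratio.

\begin{corollary}\label{cor:port}
Assume (C1) and (C2), and let $\zeta_*$ and $v\T\Sigma^{-1}v$ be bounded, where $v\in\mathbb R^p$. Put $\tilde v=(0,v\T)\T$ and $A_v=-(e_1\tilde v\T+\tilde ve_1\T)/2$. Then
\begin{align*}
\sqrt n\;v\T\Big(\hat\nu_*-\frac{\nu_w}{1-\gamma}\Big)&\approx\Nor\big(\tr(A_vM),\,\sigma^2(A_v)\big),\\
\sqrt n\Big(\hat\zeta_*^2-\frac{\zeta_w^2+\gamma}{1-\gamma}\Big)&\approx\Nor\big(M_{11},\,\sigma^2(e_1e_1\T)\big).
\end{align*}
\end{corollary}

\begin{proof}
The weighted law has augmented second moment $Q^{-1}/(1-\gamma)$. Apply \eqref{eq:block} to it, and use Theorem~\ref{thm:main}.
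\end{proof}

\begin{caution}
The resulting confidence intervals are for $\nu_w$. This need not be a multiple of $\nu_*$, as Section~\ref{sec:regime} shows. The discrepancy is a property of the sample portfolio itself.
\end{caution}

\section{Distribution under structured returns}

\subsection{Distribution under concentrated quadratic forms}

When quadratic forms concentrate, the variance is a simple modification of Pav's.

\begin{corollary}\label{cor:conc}
Take coordinates with $\Theta=I$. Assume (C1), $\limsup\gamma<1$ and condition (iii) of Lemma~\ref{lem:suff}. Then $\|Q-I/(1-\gamma)\|\to0$ and, for bounded $\|A\|_*$,
\begin{equation}\label{eq:conc}
\sigma^2(A)=\frac{\sigma_0^2(A)}{(1-\gamma)^2}+\frac{2\gamma\tr(A^2)}{(1-\gamma)^3}+o(1).
\end{equation}
Suppose further that the standardized returns $r_j$ are independent, in which case (iii) is automatic. Let $s_3=(0,\E r_1^3,\dots,\E r_p^3)\T$. Then, in operator norm,
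\begin{equation}\label{eq:indep}
M\to0,\qquad Q=\frac1{1-\gamma}\Big(I+\frac{e_1s_3\T+s_3e_1\T}{n}\Big)+o(n^{-1/2}).
\end{equation}
\end{corollary}

\begin{proof}
Let $\Delta=|x|^2/n-\gamma$. For $Q_0=I/(1-\gamma)$, the weight in \eqref{eq:Q} is $(1-\gamma)/(1+\Delta)$. Since $\|\Delta\|_2\to0$, the matrix $Q_0$ solves \eqref{eq:Q} up to $o(1)$. The stability bound \eqref{eq:stab} gives $\|Q-Q_0\|\to0$, and hence $\|w-(1-\gamma)\|_2\to0$.

For $\|f\|_2\le1$, the matrix $\E[wfxx\T]-\E[wf]I$ has bounded operator norm. Its $\|\cdot\|_*$ norm is $\sup_{\|B\|\le1}\Cov(wf,x\T Bx)=o(n)$. So, uniformly over such $f$ and $g$,
\[
\ip f{Kg}=n^{-1}\tr\big(Q\E[wfxx\T]\,Q\E[wgxx\T]\big)=\gamma\E f\E g+o(1).
\]
Therefore $Lf=f+\gamma(1-\gamma)^{-1}\E f+o(1)$, and \eqref{eq:S} gives \eqref{eq:conc}.

Under independence, $\|\Delta\|_2=O(n^{-1/2})$ and $\E[\Delta xx\T]=(e_1s_3\T+s_3e_1\T)/n+O(1/n)$. The variable $\Delta/(1+\Delta)$ is bounded and tends to zero in probability. By Cauchy--Schwarz and (C1), $\|\E[\Delta^2(1+\Delta)^{-1}xx\T]\|=o(n^{-1/2})$. Adding the rank two term of \eqref{eq:indep} to $Q_0$ changes $\E[wxx\T]$ by $O(n^{-3/2})$. Hence the matrix in \eqref{eq:indep} solves \eqref{eq:Q} up to $o(n^{-1/2})$, and \eqref{eq:stab} applies again.

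Lastly, for unit $a$,
\[
(1-\gamma)\,a\T Ma=n^{-3/2}\,\big|\E[(a\T x)\,x\otimes x\otimes x]\big|^2+o(1).
\]
Expanding the fourth moments in cumulants shows that the squared norm is $O(d)$.
\end{proof}

If the constant coordinate is omitted, the same proof applies without the term in $s_3$. With $A=e_je_j\T$ it gives $(1-\gamma)^3\sigma^2=2+(1-\gamma)(\E r_j^4-3)+o(1)$, which recovers \cite[Theorem 2.1]{dd}.

\subsection{Wald test under symmetric returns}

\begin{corollary}
In Corollary~\ref{cor:port}, suppose that $v\T\nu_*=0$ and $\liminf\sigma^2(A_v)>0$. Suppose also that the law of $r$ is invariant under the reflection
\[
r\mapsto r-2v\,\frac{v\T\Sigma^{-1}r}{v\T\Sigma^{-1}v}.
\]
Then $\sqrt n\,v\T\hat\nu_*/\hat\sigma(A_v)\rightsquigarrow\Nor(0,1)$.
\end{corollary}

\begin{proof}
The reflection acts on $x$ by a matrix $T$ with $T^2=I$, $Te_1=e_1$ and $T\tilde v=-\tilde v$. Uniqueness of $Q$ gives $T\T QT=Q$, and then $T\T MT=M$. Hence $e_1\T Q\tilde v=e_1\T M\tilde v=0$.
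\end{proof}

Every elliptical law with $v\T\nu_*=0$ has this symmetry. For a single asset with zero weight, it says that the residual of that asset on the others is conditionally symmetric. Its conditional variance is unrestricted. This gives a counterpart, with many assets, of the Gaussian test of Britten-Jones. \cite{bj}

\section{Extensions}

The proof of Theorem~\ref{thm:main} never uses the constant first coordinate of $x$. It therefore covers the conditional model of \cite[Section 4.4]{pav}. There $x$ stacks a vector of predictive features on the returns, and both are divided by an observed volatility. The off-diagonal block of $\Theta^{-1}$ is then minus the matrix of Markowitz coefficients. The number of features may also be proportional to $n$, provided this $x$ satisfies (C1) and (C2).

A subspace constraint replaces $x$ by $Jx$, for a deterministic $J$ of full row rank. Condition (C1) passes to $Jx$. So does (C2), because compressing a symmetric matrix to a subspace cannot increase its number of eigenvalues below $\delta$. The theorem thus applies to the constrained portfolio, with $Q$ computed from the law of $Jx$.

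\section{Examples}

In both examples $\mu=0$, and $\gamma$ tends to a limit in $(0,1)$.

\subsection{Two volatility regimes}\label{sec:regime}

Let $\varepsilon$ be a fair sign, independent of i.i.d.\ standard normal $g_1,\dots,g_p$. Put $r_1=\varepsilon+g_1$, and $r_j=(1+\varepsilon/2)^{1/2}g_j$ for $j\ge2$. The first asset gains in turbulent periods and loses in calm ones. Given $\varepsilon$, a portfolio of unit variance is normal with variance at least $1/2$. So (C1) and Lemma~\ref{lem:suff}(ii) hold.

By symmetry, $Q$ consists of a bounded $2\times2$ block and a block $qI$ with $1\le q\le C$. Thus $x\T Qx/n=q\gamma(1+\varepsilon/2)+o_P(1)$, and
\[
\E[wr_1]=\frac12\Big(\frac1{1+3q\gamma/2}-\frac1{1+q\gamma/2}\Big)+o(1)\le-c .
\]
Under the weighted law, $r_1$ has bounded variance and is uncorrelated with the other assets. So the first entry of $\nu_w$ is negative and bounded away from zero. With probability tending to one, the sample portfolio holds a short position of order one in the first asset, although $\nu_*=0$.

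\subsection{Products of signs}

Let the returns be the $p=\binom m2$ products $\varepsilon_i\varepsilon_j$, $i<j$, of $m$ independent fair signs. Then $\Theta=I$. Condition (C1) follows from hypercontractivity. \cite[Chapter 9]{od} Condition (C2) follows by interlacing from the Marchenko--Pastur law for this model. \cite{bvz}

Since $|x|^2=d$, we have exactly $Q=I/(1-\gamma)$, $w=1-\gamma$ and $K1=\gamma$. The moment $\E(x\T y)^3$ counts ordered triples of coordinates whose product is identically one. Counting triangles gives
\[
\E(x\T y)^3=m(m-1)(m-2)+3p+1\sim(2d)^{3/2}.
\]
Theorem~\ref{thm:main} now yields
\[
\sqrt n\Big(\hat\zeta_*^2-\frac\gamma{1-\gamma}\Big)\approx
\Nor\Big(\frac{(2\gamma)^{3/2}}{1-\gamma},\ \frac{2\gamma}{(1-\gamma)^3}\Big).
\]
Gaussian returns give the same variance, with mean zero. At $\gamma=1/2$ the two limits are about $0.71$ standard errors apart, even though the limiting spectra agree.

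\appendix

\section{Resolvent estimates}\label{app:A}

From here on $\Theta=I$ and $n$ is large. Conditions (C1) and (C2) are in force, except where (C2) is being proved. The vectors $x,y,x_1,x_2,\dots$ are i.i.d., and
\[
z=x/\sqrt n,\qquad z'=y/\sqrt n,\qquad z_i=x_i/\sqrt n .
\]
The letters $a,b$ denote deterministic unit vectors. All error terms are uniform in them, and in the index sets and bounded deterministic matrices that appear. A subscript $x$ or $R$ on $\E$ names the only variable integrated. We abbreviate ``uniformly integrable'' to UI. The Efron--Stein, bounded difference, symmetrization and contraction inequalities are in \cite{blm}.

\subsection{The smallest eigenvalue}

Counting zero eigenvalues in (C2) gives $d\le(1-\delta)n+o(n)$, so $d\le n$.

\begin{lemma}\label{lem:min}
Fix $m$. If $|J|\ge n-m$, then $\sum_{i\in J}z_iz_i\T\succeq cI$ except with probability $e^{-cn}$.
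\end{lemma}

\begin{proof}
We begin with a small-ball bound in the manner of \cite{km}, which uses only (C1). Let $V$ be a subspace, and let $U$ be the set of unit vectors within distance $\epsilon$ of $V$. We claim that if $\sqrt{\dim V}+\epsilon\sqrt d\le\sqrt l/(32\kappa)$, then
\begin{equation}\label{eq:ball}
\Pr\Big(\inf_{u\in U}\frac1l\sum_{i\le l}(u\T x_i)^2<(8\kappa)^{-2}\Big)\le e^{-l/(128\kappa^2)} .
\end{equation}
By the Paley--Zygmund inequality, $\min(|u\T x|,1)$ has mean at least $1/(4\kappa)$. Consider the largest amount, over $U$, by which its sample mean falls short of its mean. By symmetrization and contraction, this has expectation at most $2(\sqrt{\dim V}+\epsilon\sqrt d)/\sqrt l\le1/(16\kappa)$. The bounded difference inequality and Jensen's inequality give \eqref{eq:ball}.

Now split the sum over $J$ as $S_1+S_2$, with $\lfloor(1-\delta)n\rfloor$ terms in $S_1$ and $l\ge\delta n/2$ terms in $S_2$. Let $V$ be spanned by the eigenvectors of $S_1$ with eigenvalues below $\delta$. Replacing one observation changes $\dim V$ by at most one, and $\E\dim V=o(n)$. So with $\epsilon=\sqrt{\delta/2}/(64\kappa)$, we have $\dim V\le\epsilon^2n$ except with probability $e^{-cn}$. Given $S_1$, the bound \eqref{eq:ball} shows that $u\T S_2u\ge c$ on $U$. Every other unit vector has $u\T S_1u\ge\delta\epsilon^2$.
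\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Let $l=\lfloor(1-\delta)n\rfloor$ with $\delta$ small. Case (i) is \eqref{eq:ball} with $V=\mathbb R^d$ and $\epsilon=0$.

In case (iii), pass to a subsequence on which $d/l$ converges. If the limit is zero, (C2) is trivial. Otherwise Bai and Zhou show that (iii) implies the Marchenko--Pastur law for $l^{-1}\sum_{i\le l}x_ix_i\T$. \cite{bz} Its support is bounded away from zero, since $\limsup d/l<1$.

For (ii) we use random rounding, as in \cite{liv}. Let $X$ be the $l\times p$ matrix of standardized returns. By Chebyshev's inequality, $\tr(X\T X)\le2lp$ with probability tending to one. Suppose that this holds, and that $|Xu|^2\le s^2l$ for a unit $u$ and a fixed $s\le1/2$.

Round the coordinates of $u$, independently and without bias, to neighboring multiples of $s/\sqrt p$. The result $u'$ has $|u'-u|\le s$, and the mean of $|Xu'|^2$ over the rounding is at most $3s^2l$. So some lattice point with $1/2\le|u'|\le3/2$ has $|Xu'|^2\le3s^2l$. By volume there are at most $(C/s)^p$ such points. For each of them the density bound gives
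\[
\Pr(|Xu'|^2\le3s^2l)\le e^{3l}\E e^{-|Xu'|^2/s^2}\le(Cs)^l .
\]
Since $\limsup p/l<1$, the union bound tends to zero for small $s$. Restoring the constant coordinate adds at most one small eigenvalue, by interlacing.
\end{proof}

\subsection{Rank one updates}

A \emph{resolvent} will mean a matrix
\[
R=\Big(I/n+\sum_{i\in J}z_iz_i\T\Big)^{-1},
\]
where $J$ is deterministic and $0\le n-|J|=O(1)$. Since $\|R\|\le n$, Lemma~\ref{lem:min} shows that every moment of $\|R\|$ is bounded. Put
\[
w_R(x)=(1+z\T Rz)^{-1},\qquad \xi_R(x,y)=x\T Ry/\sqrt n .
\]
If $R^+$ is obtained by adding the observation $x$, then
\begin{equation}\label{eq:SM}
R^+=R-w_RRzz\T R,\qquad R^+x=w_RRx,\qquad w_R|Rz|^2\le\|R\| .
\end{equation}
It follows that
\begin{equation}\label{eq:step}
|(R^+-R)a|^2\le\|R\|(x\T Ra)^2/n,\qquad \|\E R^+-\E R\|\le C/n .
\end{equation}

Suppose that $u_1,\dots,u_4$ are independent of $x$. Then $\prod_j|u_j\T x|$ is at most $\prod_j|u_j|$ times the average of the variables $(u_j\T x/|u_j|)^4$. Hence $\E_x\prod_j|u_j\T x|\le\kappa\prod_j|u_j|$. By (C1), the product is UI whenever $\prod_j|u_j|$ is. Also $|z|^4\le d^{-1}\sum_j(e_j\T x)^4$. Consequently
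\begin{equation}\label{eq:UI}
|z|^4,\quad(x\T Ra)^4\quad\text{and}\quad\xi_R(x,y)^4\quad\text{are UI.}
\end{equation}
We often use the following fact: a UI variable, multiplied by a bounded variable that tends to zero in probability, tends to zero in $L^1$.

The next lemma is a multilinear version of the concentration argument of \cite{ekk}.

\begin{lemma}\label{lem:ES}
Let $\mathcal T$ be a deterministic multilinear form of order $m\le4$, with $|\mathcal T(u_1,\dots,u_m)|\le\prod_j|u_j|$. For any resolvents $R_j$ and unit vectors $a_j$,
\[
\Var\mathcal T(R_1a_1,\dots,R_ma_m)\le C/n .
\]
\end{lemma}

\begin{proof}
Delete $x_i$ wherever it occurs, and call the results $R_j^-$. Put $u_j=R_j^-a_j$ and $\theta=1+\sum_j\|R_j^-\|$. Then $R_ja_j=u_j+h_j$, where $h_j$ is either zero or $-w_{R_j^-}(x_i)R_j^-x_i\,(x_i\T u_j)/n$. In both cases $|h_j|\le\theta$.

Expand $\mathcal T$. A term with exactly one $h_j$ is at most $|v\T x_i||x_i\T u_j|/n$ in absolute value, for some $v$ independent of $x_i$ with $|v|\le\theta^4$. By \eqref{eq:step}, a term with two or more is at most $\theta^3\sum_j(x_i\T u_j)^2/n$. Each has $L^2$ norm $O(1/n)$. Apply the Efron--Stein inequality over the at most $4n$ indices.
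\end{proof}

\subsection{The fixed point}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
For $X\succ0$ let $W(X)=\E[xx\T/(1+z\T Xz)]$. The map $X\mapsto W(X)^{-1}$ is continuous and preserves order. Since $\E[(a\T x)^2;\,|z|^2>2\kappa]\le1/2$,
\begin{equation}\label{eq:w2}
\E\big[xx\T/(1+z\T Xz)^2\big]\succeq cI\qquad\text{whenever }\|X\|=O(1).
\end{equation}

\emph{Stability.} Let $\|X\|=O(1)$, and suppose that $\epsilon=\|X^{-1}-W(X)\|$ is small. The derivative of $sW(sX)$ in $s$ is the matrix in \eqref{eq:w2} at $sX$. So for $s_\pm=1\pm C\epsilon$ with $C$ large,
\[
s_-X\preceq W(s_-X)^{-1},\qquad W(s_+X)^{-1}\preceq s_+X .
\]
The map therefore sends the order interval $[s_-X,s_+X]$ into itself. Brouwer's theorem gives a solution $Q$ of \eqref{eq:Q} with
\begin{equation}\label{eq:stab}
\|Q-X\|\le C\,\|X^{-1}-W(X)\| .
\end{equation}

\emph{Uniqueness.} Let $Q'$ be another solution, and let $s$ be least with $Q'\preceq sQ$. If $s>1$, then $Q'\preceq W(sQ)^{-1}\prec sQ$, which contradicts the choice of $s$. So $Q'\preceq Q$, and by symmetry $Q'=Q$. Since $W\preceq I$, we have $Q\succeq I$. In particular $w|z|^2\le1$.

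\emph{Existence.} Let $R$ have $n-1$ terms. Take expectations in $(R^+)^{-1}R^+=I$ and use \eqref{eq:SM}:
\begin{equation}\label{eq:id}
I=\E[w_R\,xx\T R]+\E R^+/n .
\end{equation}
Let $X=\E R$, so that $I\preceq X\preceq CI$, the lower bound being Jensen's inequality. By Lemma~\ref{lem:ES}, $z\T(R-X)z$ has $L^2$ norm $O(n^{-1/2})$. The same then holds for $w_R-(1+z\T Xz)^{-1}$. Applying Cauchy--Schwarz in \eqref{eq:id} gives $\|I-W(X)X\|\le Cn^{-1/2}$. Hence $Q$ exists and is bounded. By \eqref{eq:stab}, \eqref{eq:step} and Lemma~\ref{lem:ES}, every resolvent satisfies
\begin{equation}\label{eq:rate}
\E\big(a\T(R-Q)b\big)^2\le C/n,\qquad \E(w_R-w)^2\le C/n .
\end{equation}

\emph{The operator $K$.} The kernel $k$ is a product of positive semidefinite kernels, and $\E k^2\le\E\xi^4\le C\gamma^2$. Let $h=1-w=w\,z\T Qz$. By \eqref{eq:w2},
\[
\E[wh\,xx\T]=Q^{-1}-\E[w^2xx\T]\preceq(1-c)Q^{-1}.
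\]
Therefore $Kh\le(1-c)h$ pointwise. The kernel is nonnegative, and it vanishes where $h$ does. Schur's test gives $\|K\|\le1-c$.
\end{proof}

\section{Proofs}

Write $f_{uv}(x)=w(x)(u\T Qx)(v\T Qx)$, so that $\|f_{uv}\|_2\le C|u||v|$. Let $A=\sum_j\lambda_ja_ja_j\T$ be a spectral decomposition, with $\sum_j|\lambda_j|=O(1)$. Expanding \eqref{eq:sigma} gives
\begin{equation}\label{eq:S}
\sigma^2(A)=\sum_{j,l}\lambda_j\lambda_lS(a_j,a_l),\qquad
S(a,b)=\Cov(Lf_{aa},Lf_{bb})+2\ip{f_{ab}}{(L-I)f_{ab}} .
\end{equation}
We first prove normality without identifying the mean or variance. We then apply that result in the directions of fresh observations, which lets us compute both.

\subsection{Normality}

\begin{lemma}\label{lem:clt}
Let $R,R'$ be resolvents, and let $A,A'$ be symmetric with bounded $\|\cdot\|_*$ norms. Then
\[
Z=\sqrt n\tr\big(A(R-\E R)+A'(R'-\E R')\big)
\]
has bounded variance, and $Z\approx\Nor(0,\Var Z)$.
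\end{lemma}

\begin{proof}
Write $Z=\sqrt n\sum_j\lambda_ja_j\T(R_j-\E R_j)a_j$, where each $R_j$ is $R$ or $R'$ and $\sum_j|\lambda_j|=O(1)$. Number the at most $2n$ observations involved, and let $\E_i$ condition on the first $i$. Let $R_{j,i}$ be $R_j$ with $x_i$ deleted. By \eqref{eq:SM}, the martingale differences of $Z$ are
\[
-n^{-1/2}(\E_i-\E_{i-1})\sum_j\lambda_j\,w_{R_{j,i}}(x_i)\,(x_i\T R_{j,i}a_j)^2,
\]
where the sum is over those $j$ for which $R_j$ contains $x_i$.

Let $D_i$ be the same expression with $w$ in place of $w_{R_{j,i}}$. By \eqref{eq:UI} and \eqref{eq:rate}, the errors are martingale differences with $L^2$ norm $o(n^{-1/2})$. Hence $\|Z-\sum_iD_i\|_2\to0$. Uniform integrability of squares survives conditional expectations and convex combinations. So the $nD_i^2$ are UI, which gives Lindeberg's condition.

Obtain $R_{l,i}^*$ from $R_{l,i}$ by resampling all observations after the $i$th. Put
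\[
\mathcal T(u_1,\dots,u_4)=\Cov\big(w\,u_1\T xx\T u_2,\ w\,u_3\T xx\T u_4\big),
\]
a multilinear form bounded by $\kappa$. Then
\begin{equation}\label{eq:cv}
n\E_{i-1}D_i^2=\sum_{j,l}\lambda_j\lambda_l\,\E_{i-1}\mathcal T(R_{j,i}a_j,\,R_{j,i}a_j,\,R_{l,i}^*a_l,\,R_{l,i}^*a_l).
\end{equation}
By Lemma~\ref{lem:ES}, this has variance $O(1/n)$. Therefore $\sum_i\E_{i-1}D_i^2=\Var Z+o_P(1)$. On any subsequence where $\Var Z$ has a positive limit, the martingale central limit theorem applies. \cite[Theorem 35.12]{bill} If the limit is zero, use Chebyshev's inequality.
\end{proof}

\paragraph{Gaussian replacement.}
Take a fixed number of observations $x_i$ that occur in neither $R$ nor $R'$. Consider the variables $x_i\T Ra$ and $\xi_R(x_i,x_j)$ for $i\ne j$, and their analogues for $R'$. Each has the form $\sqrt n\,u\T Rv$ or $\sqrt n\,u\T R'v$, with $|u|$ and $|v|$ tight. Their conditional means and covariances, given the $x_i$, are also tight.

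Apply Lemma~\ref{lem:clt} conditionally, with the Cram\'er--Wold device. Jointly with any tight functions of the $x_i$, these variables have the same subsequential limit laws as conditionally Gaussian variables with the same conditional means and covariances. Those means and covariances may be altered by $o_P(1)$. The expectation of a continuous function therefore changes by $o(1)$ under this replacement, provided the function is UI on both sides.

\subsection{The variance}

\begin{lemma}\label{lem:two}
Let $R,R'$ be resolvents with $tn$ observations in common, and let
\[
g(x)=w(x)\,x\T\E[Rab\T R']\,x .
\]
Then $\|g-(I-tK)^{-1}f_{ab}\|_2\to0$.
\end{lemma}

\begin{proof}
Let $B$ be deterministic with $\|B\|\le1$. Insert $RR^{-1}$ after $a\T$ in $a\T QBR'b$, and take expectations. By \eqref{eq:rate},
\[
a\T QBQb=\frac1n\sum_{i\in J}\E\big[(a\T Rx_i)(x_i\T QBR'b)\big]+o(1).
\]
Let $R_i,R_i'$ omit $x_i$. By \eqref{eq:SM}, the $i$th expectation is
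\[
\E\big[w_{R_i}(a\T R_ix)(x\T QBR_i'b)\big]
-\mathbf 1_{i\in J'}\E\big[w_{R_i}w_{R_i'}(z\T QBR_i'z)(a\T R_ix)(x\T R_i'b)\big].
\]
In the first term, replace $w_{R_i}$ by $w$ and integrate over $x$. By \eqref{eq:Q} and \eqref{eq:step}, the result is $\E[a\T RBR'b]+o(1)$. In the second term, \eqref{eq:UI} and \eqref{eq:rate} give
\[
\|w_{R_i}w_{R_i'}\,z\T QBR_i'z-w^2z\T QBQz\|_2\to0 .
\]
By Cauchy--Schwarz and \eqref{eq:step}, that expectation is $\E[wg\,z\T QBQz]+o(1)$. Taking the supremum over $B$, we find
\[
\big\|\E[Rab\T R']-Qab\T Q-t\E[wg\,Qzz\T Q]\big\|_*\to0 .
\]
Any matrix $X$ satisfies $\|x\T Xx\|_2\le\sqrt\kappa\,\|X\|_*$. Hence $\|g-f_{ab}-tKg\|_2\to0$, and the claim follows from $\|K\|\le1-c$.
\end{proof}

\begin{lemma}\label{lem:var}
For every resolvent $R$, $\;n\Var\tr(AR)=\sigma^2(A)+o(1)$.
\end{lemma}

\begin{proof}
Jointly normal $U,V$ satisfy $\E U^2V^2=\E U^2\E V^2+2(\E UV)^2-2(\E U\E V)^2$. Apply Gaussian replacement to $U=x\T Ra$ and $V=x\T R'b$. Their conditional variances are at most $C|z|^2$, so $U^2V^2$ is UI on both sides. Their conditional means are within $o(1)$ of $x\T Qa$ and $x\T Qb$ in $L^4$. By Lemma~\ref{lem:two},
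\begin{equation}\label{eq:wick}
\E[w^2U^2V^2]=\ip{Lf_{aa}}{Lf_{bb}}+2\|(I-tK)^{-1}f_{ab}\|_2^2-2\|f_{ab}\|_2^2+o(1).
\end{equation}
Lemmas~\ref{lem:ES} and \ref{lem:two} also give
\[
\E\big[\E_x(wU^2)\,\E_x(wV^2)\big]=\E Lf_{aa}\,\E Lf_{bb}+o(1).
\]
Use these two formulas in the expectation of \eqref{eq:cv}, where $t=(i-1)/n$, and average over $i$. Since $\int_0^1(I-tK)^{-2}\,dt=L$, the result is \eqref{eq:S}.
\end{proof}

We also need the mean and variance in the directions of two fresh observations.

\begin{lemma}\label{lem:edge}
Given $x$ and $y$, the variable $\xi_R(x,y)$ has mean $\xi(x,y)+o_P(1)$ and variance $s^2(x,y)+o_P(1)$, where $s^2(x,y)=\ip{f_{zz}}{Lf_{z'z'}}$. Moreover, $0\le s^2\le C|z|^2|z'|^2$ and
\begin{equation}\label{eq:ell}
\ell(x,y)=w(x)w(y)\big(\xi(x,y)^2+s^2(x,y)\big).
\end{equation}
\end{lemma}

\begin{proof}
A deterministic bilinear form of bounded norm, evaluated at $(z,z')$, has second moment $O(1/n)$. Applying this to $\sqrt n(\E R-Q)$ gives the mean. By Lemma~\ref{lem:var}, with $A=(zz'^{\top}+z'z\T)/2$, the variance is
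\[
\Var(Lf_{zz'})+\ip{f_{zz}}{(L-I)f_{z'z'}}+\ip{f_{zz'}}{(L-I)f_{zz'}}+o_P(1),
\]
where $z,z'$ are held fixed inside each term.

The form $(u,v)\mapsto\E f_{uv}=u\T Qv$ is bounded. For each point $x_0$, the form $(u,v)\mapsto(Kf_{uv})(x_0)$ has norm at most $Cw(x_0)|x_0|^2/n\le C$. So the mean of the function $f_{zz'}$ and the norm $\|Kf_{zz'}\|_2$ are both $o_P(1)$. Since $\|f_{zz'}\|_2^2=\ip{f_{zz}}{f_{z'z'}}$, the variance is $s^2+o_P(1)$.

The bounds on $s^2$ hold because $L$ is bounded and preserves nonnegative functions. Finally $w(x)f_{zz}=k(x,\cdot)$, so \eqref{eq:ell} is the identity $L-I=K+KLK$.
\end{proof}

\subsection{The mean}

\begin{lemma}\label{lem:mean}
The matrix $M$ is bounded, and every resolvent satisfies $\|\sqrt n(\E R-Q)-M\|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:step} we may assume that $R$ has $n-1$ terms. Put
\begin{gather*}
B=\sqrt n(\E R-Q),\qquad \eta_R(x)=\sqrt n\,z\T(R-Q)z,\\
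\alpha(x)=a\T Qx,\qquad\beta(x)=b\T Qx,\qquad \Phi=w(x)^2w(y)^2\alpha(x)\beta(y).
\end{gather*}
By \eqref{eq:rate}, $\|B\|$ and $\|\eta_R\|_2$ are bounded. The variable $\Phi^4$ is UI, being a product of independent UI factors. By Young's inequality, so is $\Phi\xi_R^3$.

\emph{Step 1: remove one observation.} Subtract \eqref{eq:id} from $Q^{-1}\E R=\E[wxx\T R]$, and note that $\sqrt n(w-w_R)=ww_R\eta_R$. This gives
\[
a\T Bb=\E[ww_R\,\eta_R\,\alpha\;x\T Rb]+o(1).
\]
Since $\|(w-w_R)\alpha\,x\T Rb\|_2\to0$, we may replace $w_R$ by $w$. Define
\[
\chi(x)=w\,z\T Bz,\qquad v(R)=\E_x[w^2\alpha\,\eta_R\,x].
\]
Then $\E|v(R)|^2\le C\E\eta_R^2\le C$. Splitting $Rb=Qb+(R-Q)b$ yields
\begin{equation}\label{eq:m1}
a\T Bb=\ip{f_{ab}}\chi+\E\big[v(R)\T(R-Q)b\big]+o(1).
\end{equation}

\emph{Step 2: remove a second observation.} We have
\[
(R-Q)b=Rb-RQb/n-n^{-1}\sum_{i\in J}\beta(x_i)Rx_i .
\]
In this step, let $y$ be one of the observations in $R$, and let $R_0$ omit it. Write $w_0=w_{R_0}(y)$. By exchangeability and \eqref{eq:SM},
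\begin{equation}\label{eq:m2}
\E[v(R)\T(R-Q)b]=\E[v(R)\T Rb]-\tfrac{n-1}n\E[w_0\,\beta(y)\,v(R)\T R_0y]+o(1).
\end{equation}
Again by \eqref{eq:SM},
\begin{equation}\label{eq:m3}
v(R)=v(R_0)-n^{-3/2}\,w_0\,\E_x\big[w(x)^2\alpha(x)(x\T R_0y)^2x\big].
\end{equation}
The last term has length at most $Cn^{-3/2}w_0|R_0y|^2\le Cn^{-1/2}\|R_0\|$. Use this bound, \eqref{eq:step}, and the identity $b=\E[w(y)\beta(y)y]$. The first term on the right of \eqref{eq:m2} becomes $\E[w(y)\beta(y)v(R_0)\T R_0y]+o(1)$.

Now substitute \eqref{eq:m3} in the second term. The right side of \eqref{eq:m2} is then
\[
\E\big[(w(y)-w_0)\beta(y)\,v(R_0)\T R_0y\big]+\E\big[w(x)^2w_0^2\,\alpha(x)\beta(y)\,\xi_{R_0}^3\big]+o(1).
\]
The first expectation is at most $C\E\big[|v(R_0)|\,\|R_0\|\,\|w-w_{R_0}\|_{L^2(P)}\big]$ in absolute value, which tends to zero. In the second, uniform integrability lets us replace $w_0$ by $w(y)$. Let $M_0$ be defined by \eqref{eq:M} with $\xi_{R_0}$ in place of $\xi$, the expectation being over $R_0$ as well. Then \eqref{eq:m1} reads
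\begin{equation}\label{eq:m4}
a\T Bb=\ip{f_{ab}}\chi+a\T M_0b+o(1).
\end{equation}

\emph{Step 3: $\chi$ is negligible.} H\"older's inequality gives $\|M_0\|\le C$, and likewise $\|M\|\le C$. For $\|X\|\le1$ it also gives
\[
|\tr(XM_0)|\le\E\big[|\xi_{R_0}|^3\,|y\T QXQx|\big]\le C\sqrt n .
\]
Hence $\E|z\T M_0z|\le\|M_0\|_*/n\to0$. Since $w|z|^2\le1$, the variable $w\,z\T M_0z$ is bounded, so it tends to zero in $L^2$.

Take $a=b=z/|z|$ in \eqref{eq:m4}, and multiply by $w|z|^2$. The result is $\chi=K\chi+w\,z\T M_0z+o(1)$, uniformly in $x$. Since $\|K\|\le1-c$, we get $\|\chi\|_2\to0$. Therefore $\|B-M_0\|\to0$.

\emph{Step 4: replace $M_0$ by $M$.} Apply Gaussian replacement and Lemma~\ref{lem:edge}. The Gaussian side is UI because $\xi^4$ and $s^4$ are. We obtain
\[
a\T M_0b=\E[\Phi(\xi^3+3\xi s^2)]+o(1).
\]
For a point $x_0$, define the vector $\pi_a(x_0)=\E[w(x)^2\alpha(x)f_{zz}(x_0)Q^{1/2}x]$, and define $\pi_b$ similarly. Their lengths are at most $Cw(x_0)|x_0|^2/n\le C$. Summing over their coordinates,
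\[
\E[\Phi\xi s^2]=n^{-1/2}\sum_{j\le d}\ip{\pi_{a,j}}{L\pi_{b,j}}=O(n^{-1/2}).
\]
Thus
\begin{equation}\label{eq:m5}
\E[\Phi(\xi^3+3\xi s^2)]=a\T Mb+o(1),
\end{equation}
which completes the proof.
\end{proof}

\subsection{The estimators}

\begin{lemma}\label{lem:est}
$\hat\sigma^2(A)-\sigma^2(A)\to0$ and $\hat m(A)-\tr(AM)\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction.} By Lemma~\ref{lem:min}, with probability tending to one, $\hT\succeq cI$ even after deleting any two observations. This event is permutation invariant. Set all the statistics below to zero off it. Put
\[
t_i^a=\frac{x_i\T\hT^{-1}a}{\sqrt{\hat w_i}},\qquad \phi_i^{ab}=t_i^at_i^b,\qquad
\omega_{ij}=n\rho_{ij}^2,\qquad U_{ij}=n^{3/2}\rho_{ij}^3\,t_i^at_j^b .
\]
Then $\hat\sigma^2(A)=\sum_{j,l}\lambda_j\lambda_l\hat S(a_j,a_l)$. Here, with bars denoting sample means,
\[
\hat S(a,b)=n^{-1}|\phi^{ab}|^2-\bar\phi^{aa}\,\bar\phi^{bb}-2n^{-1}(\phi^{ab})\T\psi(N)\phi^{ab}.
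\]
Similarly, $\hat m(A)$ is the $\lambda_j$-weighted sum of the averages $n^{-2}\sum U_{il}$ taken at $a=b=a_j$. It suffices to prove that, in $L^1$ and uniformly in $a,b$,
\begin{equation}\label{eq:goal}
\hat S(a,b)-S(a,b)\to0,\qquad n^{-2}\sum_{i,j}U_{ij}-a\T Mb\to0 .
\end{equation}

\emph{Step 2: uniform integrability.} Let $X_1$ be the inverse of $\sum_{i=2}^nz_iz_i\T$, and $X$ the inverse of $\sum_{i=3}^nz_iz_i\T$. On the good event they are bounded, and they lie within $C/n$ of the corresponding resolvents. Let $\Gamma=(z_i\T Xz_j)_{i,j\le2}$.

By Woodbury's identity, the leading $2\times2$ block of $I-H$ is $(I+\Gamma)^{-1}$. This block maps $(x_i\T Xa)_{i\le2}$ to $(x_i\T\hT^{-1}a)_{i\le2}$. Together with the rank one formula, this gives
\begin{equation}\label{eq:loo}
\hat w_1=w_{X_1}(x_1),\qquad t_1^a=\sqrt{\hat w_1}\;x_1\T X_1a,\qquad
\sqrt n\rho_{12}=\sqrt{w_X(x_1)w_X(x_2)}\;\xi_X(x_1,x_2).
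\end{equation}
As in \eqref{eq:UI}, the squares of $\phi_1^{ab}$ and $\omega_{12}$ are therefore UI. Since $\|\psi(N)\|\le1$, so is $\hat S(a,b)$.

Next, Cauchy--Schwarz in the inner product given by $(I+\Gamma)^{-1}$ shows that $(t_i^a)^2\le\sum_{j\le2}(x_j\T Xa)^2$ for $i\le2$. Hence
\[
|U_{12}|\le\omega_{12}^{3/2}\sum_{j\le2}\big((x_j\T Xa)^2+(x_j\T Xb)^2\big).
\]
We have $\omega_{12}\le(x_1\T u)^2$, where $u=\sqrt{w_X(x_2)}\,Xz_2$ is bounded and independent of $x_1$. So the terms with $j=2$ are bounded in $L^{4/3}$, and by symmetry so are those with $j=1$. Thus $U_{12}$ is UI. It remains to prove \eqref{eq:goal} in probability.

\emph{Step 3: joint law of finitely many terms.} Fix $m$, and let $R$ be the resolvent of $x_{m+1},\dots,x_n$. By \eqref{eq:SM}, restoring one further observation changes $x_i\T Ra$ or $\xi_R(x_i,x_j)$ by $O_P(n^{-1/2})$. So \eqref{eq:loo} and \eqref{eq:rate} give, for distinct $i,j\le m$,
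\[
t_i^a=\sqrt{w(x_i)}\,x_i\T Ra+o_P(1),\qquad
\sqrt n\rho_{ij}=\sqrt{w(x_i)w(x_j)}\,\xi_R(x_i,x_j)+o_P(1).
\]
Attach the pair $(x_i\T Ra,\,x_i\T Rb)$ to the set $\{i\}$, and $\xi_R(x_i,x_j)$ to the set $\{i,j\}$. Take two variables attached to different sets. By Lemma~\ref{lem:ES}, their conditional covariance is a bounded deterministic multilinear form in four vectors. Some $z_i$ occurs exactly once among these, so the covariance is $O_P(n^{-1/2})$. By Gaussian replacement, the groups attached to different sets are asymptotically independent given $x_1,\dots,x_m$.

Write $\phi=\phi^{ab}$. Lemmas~\ref{lem:two} and \ref{lem:edge}, with uniform integrability, give
\begin{equation}\label{eq:cm}
\|\E[\phi_1\mid x_1]-Lf_{ab}\|_2\to0,\qquad\|\E[\omega_{12}\mid x_1,x_2]-\ell\|_2\to0 .
\end{equation}
The moment $\E\phi_1^2$ is given by \eqref{eq:wick} with $t=1$. The conditional independence and \eqref{eq:m5} give
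\[
\E U_{12}=\E[\Phi(\xi^3+3\xi s^2)]+o(1)=a\T Mb+o(1).
\]
Here the Gaussian side is UI by Young's inequality, as in Lemma~\ref{lem:mean}.

Terms with disjoint indices are asymptotically independent. By truncation and Chebyshev's inequality, the averages of $\phi_i$, $\phi_i^2$ and $U_{ij}$ are therefore within $o_P(1)$ of their means. This proves the second half of \eqref{eq:goal}.

\emph{Step 4: the term in $\hat K$.} Let $\tau$ be truncation to $[-T,T]$. Put
\[
\phi_T=(\tau(\phi_i))_i,\qquad N_T=(\tau(\omega_{ij})/n)_{ij},\qquad F_T=\E[\tau(\phi_1)\mid x_1].
\]
Let $\Lambda_T$ be the operator with kernel $\E[\tau(\omega_{12})\mid x_1,x_2]$.

For fixed $j\ge1$, the quantity $n^{-1}\phi_T\T N_T^j\phi_T$ is an average of bounded products over paths $i_0,\dots,i_j$. Paths that repeat an index contribute $O(1/n)$. Apply Step 3 to one path, and then to two disjoint paths, to compute the first two moments. The result is
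\[
n^{-1}\phi_T\T N_T^j\phi_T=\ip{F_T}{\Lambda_T^jF_T}+o_P(1).
\]
Both $N_T$ and $\Lambda_T$ have norm at most $T$. On $[-T,T]$, the function $\psi$ is a uniform limit of polynomials without constant term. So the same relation holds with $\psi$ in place of the $j$th power.

The function $\psi$ is bounded and $1$-Lipschitz. It is therefore $1$-Lipschitz on self-adjoint operators in the Hilbert--Schmidt norm. By Step 2 and \eqref{eq:cm}, each of
\[
\E|\phi-\phi_T|^2/n,\quad\E\|N-N_T\|_{\mathrm{HS}}^2,\quad\|F_T-Lf_{ab}\|_2,\quad\|\Lambda_T-(L-I)\|_{\mathrm{HS}}
\]
tends to zero as $n\to\infty$ and then $T\to\infty$. Since $K\succeq0$, we have $\psi(L-I)=K$. Hence
\[
n^{-1}\phi\T\psi(N)\phi=\ip{Lf_{ab}}{KLf_{ab}}+o_P(1).
\]
Combining this with Step 3,
\[
\hat S(a,b)=\Cov(Lf_{aa},Lf_{bb})+2\ip{Lf_{ab}}{(I-K)Lf_{ab}}-2\|f_{ab}\|_2^2+o_P(1).
\]
Since $(I-K)L=I$, the right side is $S(a,b)+o_P(1)$.
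\end{proof}

\end{document}
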